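\documentclass[final,leqno]{siamltex}

\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ALIN}{\mathsf{ALIN}}
\newcommand{\ETIME}{\mathsf{E}}
\newcommand{\val}{\operatorname{val}}

\title{Ordered Field Property for Discounted Zero-Sum Stochastic Games with Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite, two-person, zero-sum, discounted stochastic games in which the players observe signals instead of the state, and we determine which numbers are values of such games with rational data. With public signals and observed actions, they are exactly the real numbers computable in alternating linear time. With arbitrary private signals, they are exactly the real numbers that can be approximated to within $2^{-n}$ in time $2^{O(n)}$. Each of these sets is a real closed field, and it is the smallest subfield of the reals over which the values of its class of games have the ordered field property. We also show that $\pi$ is the value of a finite discounted partially observable Markov decision process with rational data.
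\end{abstract}

\begin{keywords}Stochastic games, signals, ordered field property, real closed fields, computable real numbers, refereed games.\end{keywords}

\begin{AMS} 91A15, 90C40, 68Q15, 03D78 \end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Ordered field property and games with signals}{Ordered field property and games with signals}

\section{Introduction}

Weyl \cite{Weyl} showed that a matrix game can be solved without leaving the ordered field generated by its entries. Shapley \cite{Shapley} noticed that stochastic games behave differently: rational data can produce an irrational value. A long search followed for classes of games that retain this \emph{ordered field property}, largely because it points to finite algorithms (see the survey \cite{RF}).

Avrachenkov, Ejov, Filar and Moghaddam \cite{AEFM} kept all of Shapley's games and asked instead for the right field. They showed constructively that the field $\mathbb{F}$ of real algebraic numbers is large enough (compare \cite{BK}), and suggested that no smaller field would do. Bounds on the degree of the value are given in \cite{HKLMT,OB}. Asadi and Chatterjee \cite{AC} have recently shown that every element of $\mathbb{F}$ is the undiscounted value of a rational absorbing game.

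These results assume that the players see the state. In the general model of zero-sum dynamic games, that of Mertens, Sorin and Zamir \cite{MSZ}, they only receive signals. A discounted game still has a value, but that value is no longer described by finitely many polynomial equations. It is not evident which numbers occur, or even that they form a field.

In this paper we find the right field for finite discounted games with signals. Let $\EE$ be the set of real numbers that can be approximated to within $2^{-n}$ in time $2^{O(n)}$. Let $\LL\subseteq\EE$ be the set of those that can be so approximated in alternating time $O(n)$. Both are real closed fields. We prove that a game with public signals and data in $\LL$ has its value in $\LL$, and that every element of $\LL$ is the value of such a game with rational data (Theorem~\ref{thm:public}). Our main result is that the same two statements hold for games with arbitrary signals and the field $\EE$ (Theorem~\ref{thm:private}). In both cases any rational discount factor may be prescribed. Thus the sequence that begins with Weyl's theorem continues as follows.
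\begin{center}
\medskip
\begin{tabular}{ll}
matrix games & rational numbers $\mathbb{Q}$\\
observed state & real algebraic numbers $\mathbb{F}$\\
public signals, discounted & alternating linear time numbers $\LL$\\
private signals, discounted & exponential time numbers $\EE$
\end{tabular}
\medskip
\end{center}

To realize a number, we let one player announce its digits and let the other dispute them. The difficulty is that the equality must be exact. A false $n^{th}$ digit gains about $2^{-n}$, so it has to be exposed within $O(n)$ stages, by a referee with finitely many states, before discounting has eroded the penalty. For $\EE$ the disputed digit is the outcome of a computation of length $2^{O(n)}$.

The closest earlier work that we know concerns the complexity of solving a game given as input. For partially observable Markov decision processes the finite horizon problem is PSPACE-complete \cite{PT}, and the discounted threshold problem is undecidable \cite{MHC}. Feige and Kilian \cite{FK} showed that two competing players with private signals can settle exponential time computations, by searching for the first error in a low degree extension \cite{BFLS}. We use that idea, together with the no-signaling reasoning of Kalai, Raz and Rothblum \cite{KRR} and the noisy search of \cite{FRPU,Nisan}. The protocols of \cite{FK,KRR} exchange polynomially many bits, whereas we can afford only linearly many, so we give a complete construction. We also borrow Turakainen's conversion of matrices into probabilities \cite{Tur}, the Cantor set encoding of stacks \cite{SS}, and on-line arithmetic with signed digits \cite{TE}.

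\section{Definitions and preliminaries}

\subsection{Stochastic games with signals}
A \emph{game with signals} $\Gamma_\beta$ has a finite set of states $S$, and finite sets of actions and of signals for players $I$ and $II$. The first state is drawn from a distribution $\mu$. If the state is $s$ and the players choose $a$ and $b$, then $II$ pays $I$ the amount $r(s,a,b)$. The next state $s'$ and the two players' signals $c_1,c_2$ are then drawn with probability $p(s',c_1,c_2|s,a,b)$. Each player remembers his own actions and signals and observes nothing else. In particular, rewards need not be observed.

The overall payoff is the expectation of $\sum_{t\ge1}(1-\beta)\beta^{t-1}r(s_t,a_t,b_t)$, where $\beta\in(0,1)$. Mixed and behavior strategies are equivalent, and the game has a value \cite[Chapter IV]{MSZ}. Its \emph{data} are $\beta$ and the entries of $\mu$, $r$ and $p$.

The game has \emph{public signals} if both players always receive the same signal, and this signal includes $(a,b)$. It is \emph{blind} if the signal is just $(a,b)$. A partially observable Markov decision process, or \emph{POMDP}, is a game with public signals in which $II$ has one action. A class of games has the \emph{ordered field property} over a subfield of $\mathbb{R}$ if every game of the class with data in that subfield has its value there.

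\subsection{Two ordered fields}
An \emph{alternating machine} \cite{CKS} is a multitape Turing machine whose steps may be binary existential or universal choices. It accepts if the existential choices can force acceptance against all universal ones. Let $\ALIN$ be the class of languages accepted by such machines within $O(N)$ steps on every branch, where $N$ is the length of the input. Let $\ETIME\supseteq\ALIN$ be the class of languages decidable in deterministic time $2^{O(N)}$. Both classes are closed under Boolean operations and under quantification over words of length $O(N)$. The next fact is standard \cite{Nep,CKS}.

\begin{lemma}\label{lem:log}
A language decidable in logarithmic space is accepted by an alternating machine in time $O(N)$, with $O(\log N)$ universal steps on each branch.
\end{lemma}
\begin{proof}
A configuration, including the position of the input head, has $O(\log N)$ bits. Guess the middle configuration of the computation, choose one half universally, and repeat $O(\log N)$ times. Checking the single remaining step requires one input symbol, which is reached in time $O(N)$ with a binary counter.
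\end{proof}

A \emph{name} of $x\in\mathbb{R}$ is a sequence of integers $m_n$ with $|x-2^{-n}m_n|\le2^{-n}$. We write $x\in\LL$ if $x$ has a name for which the language $\{(1^n,m_n):n\ge1\}$, with $m_n$ in binary, lies in $\ALIN$. We write $x\in\EE$ if this holds with $\ETIME$, that is, if $m_n$ can be computed in time $2^{O(n)}$.

Let $f$ be a function whose graph is semialgebraic over $\mathbb{Q}$. Consider the statement
\begin{equation}\label{eq:round}
m=\lfloor 2^nf(y)+1/2\rfloor
\end{equation}
about $1^n$, an integer $m$ and a vector $y$ of dyadic rationals. By quantifier elimination it is a fixed Boolean combination of polynomial inequalities in $m$, $2^n$ and $y$. Hence it is decidable in logarithmic space. The following argument is the usual one for polynomial time numbers \cite{KF}.

\begin{proposition}\label{prop:field}
$\LL$ and $\EE$ are countable real closed fields.
\end{proposition}
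\begin{proof}
Let $\mathbb{K}$ be either set; it is countable and contains $\mathbb{Q}$. Suppose that $f$ is as above and has Lipschitz constant at most $2^{\ell-1}$, in the maximum norm, near $x\in\mathbb{K}^d$. Let $y$ be the approximation of $x$ given by term $n+\ell$ of the names of its coordinates. For large $n$, (\ref{eq:round}) defines a name of $f(x)$. This name is recognized by guessing $y$, verifying it, and checking (\ref{eq:round}). So $f(x)\in\mathbb{K}$.

This applies to the field operations. It also applies to a simple real root of a polynomial, regarded as a function of the coefficients. Hence $\mathbb{K}$ is a field that is algebraically closed in $\mathbb{R}$.
\end{proof}

For $x\in[0,1)$ with name $(m_n)$, the \emph{cut} $\mathcal{L}$ is the set of binary words $w$ such that $0.w\le 2^{-N}(m_N+1)$, where $N=|w|$. It lies in $\ALIN$, or in $\ETIME$, when the name does. It satisfies
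\begin{equation}\label{eq:cut}
0.w\le x\ \Longrightarrow\ w\in\mathcal{L}\ \Longrightarrow\ 0.w\le x+2^{1-N}.
\end{equation}

\section{Discounted games with public signals}

\subsection{Definitions and preliminaries of register games}
Fix a rational $\beta\in(0,1)$. A \emph{register game} has a finite set of \emph{control states}, a given initial control state, and actions, signals and rational transition probabilities as above. In addition it carries a row vector $u$, with a rational initial value $u_1\ne0$. Each transition (control state, actions, next control state and signals) is labelled with a rational column $\ell$ and a rational square matrix $U$. When the transition occurs, $I$ receives $u\ell$, and $u$ is replaced by $uU$. These payments are added without discounting. We require that $\sum_{j}|U_{ij}|\le\beta$ for every $U$ and every $i$.

\begin{lemma}\label{lem:reg}
For every register game there is a game $\Gamma_\beta$ with rational data and the same actions and signals, in which every pair of strategies has the same payoff.
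\end{lemma}
\begin{proof}
Adjoin to the control state a hidden component, which is either a pair $(i,\sigma)$ with $\sigma=\pm1$, or a sink. It starts at $(i,\operatorname{sign}u_1(i))$ with probability $|u_1(i)|/\|u_1\|_1$. On a transition labelled $U$ it moves from $(i,\sigma)$ to $(j,\sigma\operatorname{sign}U_{ij})$ with probability $|U_{ij}|/\beta$, and otherwise to the sink. It has no effect on the control state or the signals.

Given the transitions before stage $t$, the probability of $(i,+1)$ minus that of $(i,-1)$ is $\beta^{1-t}u_t(i)/\|u_1\|_1$, by induction. Let the reward in the sink be $0$. At $(i,\sigma)$ let it be $\sigma\|u_1\|_1/(1-\beta)$ times the expectation of $\ell_i$, given the control state and the actions. The expected payoffs then agree stage by stage.
\end{proof}

Our register games depend on a large integer $K$. Put
\[
\Lambda=2^K\ge2\beta^{-2},\qquad \lambda=\beta/15,\qquad W_t=3\Lambda\lambda^t .
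\]
We call $W_t$ the \emph{weight} of stage $t$. The point of the construction is that $\lambda$ does not depend on $K$. A game \emph{ends} by multiplying $u$ by zero. Each player has one sufficiently large action set, whose elements are interpreted according to the control state.

{\bf Stacks.} A \emph{block} is a word of $K$ tape symbols of some machine. A \emph{stack} is an infinite sequence of blocks $\sigma_1,\sigma_2,\ldots$, initially all blank. We represent it by one \emph{register}
\[
\xi_\sigma=\sum_{j:\ \sigma_j=\sigma}2\cdot3^{-j}\in[0,1]
\]
for each block $\sigma$. Pushing and popping a block $\tau$ are the maps
\[
\xi_\sigma\mapsto(\xi_\sigma+2\cdot\mathbf{1}_{\sigma=\tau})/3
\qquad\text{and}\qquad
\xi_\sigma\mapsto3\xi_\sigma-2\cdot\mathbf{1}_{\sigma=\tau}.
\]
If $\tau$ is not on top, then $\xi_\tau\le1/3$, and popping $\tau$ makes $\xi_\tau\le-1$.

For each register $\xi$, the vector $u$ has three coordinates $W_t$, $W_t\xi$ and $W_t\xi^2$. A push or a pop acts linearly on $(1,\xi,\xi^2)$, with absolute row sums at most $15$. So one operation on each stack in each stage is allowed, for every $K$.

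{\bf Audits.} An \emph{audit} of a register $\xi$, begun at weight $W$, occupies the rest of the game. Player $I$ pays $W\xi^2$, and only the two coordinates $W$ and $W\xi$ are retained. In each stage he chooses $e\in\{0,\ldots,\Lambda-1\}$ and receives $W(2\xi e/\Lambda-e^2/\Lambda^2)$. Then $(W,\xi)$ is replaced by $(W/\Lambda^2,\Lambda\xi-e)$. This map is linear in $(W,W\xi)$, with row sums at most $1/\Lambda$. The payments telescope to
\[
-W(\xi-y)^2,\qquad y=\textstyle\sum_{j\ge1}e_j\Lambda^{-j}\in[0,1],
\]
with the initial $W$ and $\xi$. Thus an audit never pays more than $0$. Player $I$ can obtain $0$ if $\xi\in[0,1]$, and he obtains at most $-W$ if $\xi\le-1$.

{\bf Trials.} Let $\mathcal{M}$ be an alternating machine with $k$ tapes that halts in linear time. Cut each tape into blocks. Keep the scanned block in the control state, and the blocks to its left and right in two stacks. The input is placed in the left stack of the first tape; we may assume that $\mathcal{M}$ starts just to the right of its input. A \emph{trial} repeats the following six stages, in which all actions are public.
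\begin{enumerate}
\item[1.] Player $I$ names the top block of each stack, and the named blocks are popped.
\item[2.] Player $II$ either passes or selects a stack. In the latter case the register of the block named for that stack is audited.
\item[3.] Player $I$ chooses a plan that gives his existential choices in the next $K$ steps of $\mathcal{M}$ as functions of the preceding universal choices.
\item[4.] Player $II$ supplies the universal choices, and the control carries out the $K$ steps. The heads stay within the blocks that it holds. If $\mathcal{M}$ halts, the game ends, and $I$ pays the current weight if $\mathcal{M}$ has rejected.
\item[5--6.] The blocks that are not being scanned are pushed back.
\end{enumerate}
In a \emph{random trial}, the choice in stage 2 is made uniformly by chance, and the universal choices are fair coins. These outcomes are public.

\begin{lemma}\label{lem:trial}
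There is an integer $c$, independent of $K$, such that the following hold for trials begun at stage $t$ on an input of $n\ge1$ blocks.
\begin{enumerate}
\item[(i)] No play pays $I$ more than $0$. If $\mathcal{M}$ accepts and $I$ knows the input, he can obtain $0$ on every play.
\item[(ii)] If $\mathcal{M}$ rejects and $II$ knows the input, he can hold $I$ to $-W_{t+cn}$ on every play.
\item[(iii)] If $\mathcal{M}$ rejects and makes at most $h$ universal steps on each branch, then $I$ expects at most $-2^{-h-cn}W_{t+cn}$ in a random trial.
\end{enumerate}
\end{lemma}
\begin{proof}
Payments arise only from audits and rejections, so their total is at most $0$. If $\mathcal{M}$ accepts, $I$ names the true blocks and makes accepting choices. This proves (i).

For (ii), $II$ audits the first false block. Until then he answers each plan with choices that keep the configuration rejecting. The machine halts within $O(Kn)$ steps, which is $O(n)$ repetitions. So an audit of a false block, or a rejection, occurs within $O(n)$ stages.

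For (iii), fix a pure strategy of $I$. Chance reproduces the play described in (ii) with probability at least $2^{-h}(2k+1)^{-O(n)}$, and all other plays pay at most $0$.
\end{proof}

{\bf Announcing a number.} Let $x\in[0,1)$ have cut $\mathcal{L}$. The \emph{announcement game} begins with public moves. In stage $2n-1$, player $I$ announces a digit $d_n\in\{0,\ldots,\Lambda-1\}$ and receives $d_n\Lambda^{-n}$. The $K$ bits of $d_n$ are pushed onto the input stack. In stage $2n$, player $II$ may \emph{object}. If he does, $I$ receives a further $\Lambda^{-n}$, and the rest of the game is a \emph{hearing} on the word $w$ formed by the $Kn$ announced bits. Hearings are specified below. The payments just described use one more coordinate of $u$, which is multiplied alternately by $\beta$ and by $1/(\beta\Lambda)\le\beta$.

\begin{lemma}\label{lem:announce}
Suppose that $I$ can guarantee an expected payoff of $0$ in the hearing when $w\in\mathcal{L}$. Suppose also that, when $w\notin\mathcal{L}$, every strategy of $I$ in the hearing has a reply that holds him to $-3\Lambda^{1-n}$ in expectation. Then the announcement game has value $x$.
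\end{lemma}
\begin{proof}
Let $y_n=\sum_{j\le n}d_j\Lambda^{-j}$. If $I$ announces the digits of $x$, all his words lie in $\mathcal{L}$ by (\ref{eq:cut}). He receives $x$ if there is no objection, and expects at least $y_n+\Lambda^{-n}\ge x$ after one.

Now let $II$ object to the first word outside $\mathcal{L}$. If there is none, $I$ receives $\lim y_n\le x$, by (\ref{eq:cut}). If it has $n$ digits, then $y_{n-1}\le x+2\Lambda^{1-n}$. So before the hearing $I$ has received
\[
y_n+\Lambda^{-n}\le y_{n-1}+\Lambda^{1-n}\le x+3\Lambda^{1-n}.
\]
The hearing removes the excess.
\end{proof}

\subsection{Games with public signals over the ordered field $\LL$}
The converse half of the next theorem follows from the lemmas above. In the direct half, guessing $n$ digits of the continuation values at each of $O(n)$ stages would take quadratic time. We avoid this by disputing one signed digit at a time.

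\begin{theorem}\label{thm:public}
A discounted game with public signals and data in $\LL$ has its value in $\LL$. Conversely, for every rational $\beta\in(0,1)$, every element of $\LL$ is the value of a blind game $\Gamma_\beta$ with rational data, in which only one player's action matters at each stage.
\end{theorem}
\begin{proof}
We begin with the converse. A constant can be paid in the first stage, so we may assume that $x\in\LL\cap[0,1)$. As the hearing, take the trial of a machine that accepts the cut of $x$. By Lemma~\ref{lem:trial}, a word of $n$ digits outside the cut costs $I$ at least $3\Lambda\lambda^{(c+3)n}$. This is at least $3\Lambda^{1-n}$ once $2^K\ge\lambda^{-c-3}$. The control state is a function of the past actions, so no other signal is needed. Apply Lemmas~\ref{lem:announce} and~\ref{lem:reg}.

Now let $\Gamma_\beta$ have public signals and data in $\LL$. After scaling, $|r|\le1$. Let $C(a,b)$ be the set of signals that display the actions $(a,b)$. For $c\in C(a,b)$ let $P_c(s,s')=p(s',c,c|s,a,b)$. For a word $h$ of signals define the row vector $\mu_h$ by $\mu_\emptyset=\mu$ and $\mu_{hc}=\mu_hP_c$.

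Given $n$, let $T$ be a fixed multiple of $n$ with $\beta^T\le2^{-n-2}$. Set $v_h=0$ for $|h|=T$, and otherwise
\begin{equation}\label{eq:shapley}
v_h=\val\Big[(1-\beta)\sum_s\mu_h(s)r(s,a,b)+\beta\sum_{c\in C(a,b)}v_{hc}\Big]_{a,b}.
\end{equation}
This is the recursive formula for the first $T$ stages \cite[Chapter IV]{MSZ}, written for unnormalized beliefs. So $v_\emptyset$ is within $2^{-n-2}$ of the value.

Regard the data, the numbers $\mu_h(s)$ and the numbers $v_h$ as the nodes of an acyclic network of depth $O(n)$. Each node $\nu$ carries a number $x_\nu\in[-1,1]$. Except at the data, $x_\nu$ is a function $f_\nu$ of a bounded number of other nodes, its \emph{arguments}. Only finitely many functions occur, independently of $n$. They are semialgebraic over $\mathbb{Q}$, and for arguments in $[-2,2]$ they have a common Lipschitz constant $2^{\ell-1}$, with $\ell$ a positive integer. If $h$ is kept on a tape whose $T^{th}$ cell is marked, a machine can pass from a node to one of its arguments in $O(1)$ steps.

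Define approximations $x_\nu^j\in2^{-j}\mathbb{Z}$ as follows. Put $x_\nu^0=0$. For $j\ge1$, take $x_\nu^j$ from the given name if $\nu$ is a datum. Otherwise apply $f_\nu$ to the approximations of order $j+\ell$ of the arguments, and round as in (\ref{eq:round}). By induction on depth, $|x^j_\nu-x_\nu|\le2^{-j}$. Therefore the \emph{digits}
\[
d_\nu^j=2^j(x_\nu^j-x_\nu^{j-1})
\]
are integers between $-3$ and $3$.

The following alternating procedure checks a claim $d_\nu^j=d$. At a datum, it guesses and verifies $x_\nu^j$ and $x_\nu^{j-1}$. At any other node it runs through $i=j+\ell,j+\ell-1,\ldots,1$. For each $i$ it guesses the $i^{th}$ digits of all the arguments. It then chooses universally either to continue, or to abandon the present claim and check one of the digits just guessed. If it completes the loop, the guesses determine $d_\nu^j$, and the claim is tested by means of (\ref{eq:round}) and Lemma~\ref{lem:log}. By induction on depth, the procedure accepts exactly the true claims.

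Consider a branch that checks digits of orders $j_0,j_1,\ldots,j_k$, where $j_0=O(n)$. Then $k=O(n)$. With the order kept in unary, passing from claim $e$ to claim $e+1$ takes time $O(j_e+\ell+1-j_{e+1})$. These times telescope to $O(j_0+(\ell+1)k)=O(n)$. The last claim has order at most $j_0+\ell k$, and so it also takes time $O(n)$.

Finally, let $\nu$ be the node $v_\emptyset$, and let $m_n=\lfloor2^nx_\nu^{n+2}+1/2\rfloor$. This is a name of the value. To recognize it, guess the first $n+2$ digits of $\nu$, and universally check either one of them or the rounding.
\end{proof}

\begin{corollary}\label{cor:strat}
In a discounted game with public signals and data in $\LL$, both players have optimal behavior strategies all of whose probabilities lie in $\LL$.
\end{corollary}
\begin{proof}
All posterior beliefs have coordinates in $\LL$. By Theorem~\ref{thm:public}, Shapley's auxiliary matrix game at each such belief has entries in $\LL$. By Weyl's theorem \cite{Weyl} it has optimal mixed actions with entries in $\LL$. Using these at every stage is optimal.
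\end{proof}

For numbers that are easier to compute, the second player is not needed.

\begin{theorem}\label{thm:pomdp}
Suppose that $x$ has a name $(m_n)$ computable in space $O(\log n)$. For every rational $\beta\in(0,1)$, $x$ is the value of a $\beta$-discounted POMDP with rational data.
\end{theorem}
\begin{proof}
We may assume that $x\in[0,1)$. By Lemma~\ref{lem:log}, the cut is accepted in linear time with at most $N/2$ universal steps, for all large $N$. Modify the announcement game as follows. After each digit, chance objects with probability $1/2$, and the hearing is a random trial. The $n^{th}$ digit earns $2^{n-1}d_n\Lambda^{-n}$, and an objection earns nothing. The multiplier $1/(\beta\Lambda)$ becomes $2/(\beta\Lambda)\le\beta$.

A pure strategy determines a sequence of digits, whose expected earnings are $y=\sum_nd_n\Lambda^{-n}$. The digits of $x$ yield exactly $x$. If all announced words lie in the cut, the payoff is at most $y\le x$. If the first word outside it has $n$ digits, then $y\le x+3\Lambda^{1-n}$, while the expected loss in the hearings is at least
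\[
2^{-n}\,2^{-Kn/2-cn}\,3\Lambda\lambda^{(c+3)n}.
\]
This is at least $3\Lambda^{1-n}$ once $2^{K/2}\ge2^{c+1}\lambda^{-c-3}$. Apply Lemma~\ref{lem:reg}.
\end{proof}

\section{Discounted games with private signals}

\subsection{Definitions and preliminaries of interrogations}
We now need a hearing that settles a computation of length $2^{O(N)}$ with $O(N)$ bits of communication. One ingredient is a known way to locate the first difference between two lists \cite{FRPU,Nisan}. Let $M$ be the power of two with $\sqrt N\le M<2\sqrt N$. A \emph{table} is a list of $M-1$ words, all of the same length $O(\log N)$.

\begin{lemma}\label{lem:compare}
There is a comparison protocol, with a uniform common seed $\omega$ of $O(N)$ bits, in which two players holding tables $\tau$ and $\tau^*$ exchange $O(\log N)$ bits. For every $\tau$ and $\tau^*$, with probability at least $1-N^{-4}$ the second player outputs the least $i$ with $\tau_i\ne\tau^*_i$, or $M$ if there is none. The first player's messages can be computed in space $O(\log N)$.
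\end{lemma}
\begin{proof}
Call the desired output $i^*$. Take the complete binary tree with leaves $1,\ldots,M$, and hang an infinite path below each leaf. The second player moves a pointer, which starts at the root, and announces each move.

Suppose that the current vertex corresponds to the leaves $i_0+1,\ldots,i_2$, with midpoint $i_1$. For $j=0,1,2$ the first player sends four parities of his entries up to position $i_j$, using fresh random masks from $\omega$. Comparing them with his own, the second player decides whether $i^*\le i_j$, with error at most $1/16$. (For $i_j=M$ he knows the answer.) He moves up if $i^*$ appears to lie outside the current range, and otherwise down towards it.

Each move is correct with conditional probability at least $13/16$. If the correct moves outnumber the others by $\log_2M$, the pointer ends at or below leaf $i^*$. By Hoeffding's inequality, $O(\log N)$ moves suffice.
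\end{proof}

An \emph{interrogation} about a word $w$ proceeds in \emph{rounds}, under a referee. In each round $II$ sends $0$, $1$, a blank or $\#$, and $I$ replies with a bit. The symbol $\#$ closes a \emph{session}. The \emph{record} is the list of the symbols that $I$ receives, together with his replies.

Once during the interrogation, and without $I$ being told, $II$ may \emph{cover} the rest of the current session. The referee then withholds the replies in that part from $II$. He also tosses a secret fair coin, and according to its outcome either delivers the covered symbols or replaces them all by blanks. The closing $\#$ is always delivered.

Player $II$ decides when to stop. If he has covered, he guesses the coin. His \emph{advantage} is the probability of a right guess minus that of a wrong one. If he has not covered, a machine called the \emph{checker} reads $w$ and the record, and accepts or rejects.

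\begin{proposition}\label{prop:inter}
For every $\mathcal{L}\in\ETIME$ there are a checker working in logarithmic space and an integer $\gamma$ such that the following hold for all words $w$ of sufficiently large length $N$.
\begin{enumerate}
\item[(i)] If $w\in\mathcal{L}$, then $I$ has a pure strategy under which every record produced without a cover is accepted, and the observations of $II$ are independent of the coin.
\item[(ii)] If $w\notin\mathcal{L}$, then every mixed strategy of $I$ has a reply lasting $7\gamma N$ rounds that either never covers and causes rejection with probability at least $N^{-5}$, or covers and has advantage at least $N^{-5}$.
\end{enumerate}
\end{proposition}
\begin{proof}
{\em Encoding the computation.} The usual tableau of a one-tape machine for $\mathcal{L}$, padded with copying gates, gives bits
\[
g_0=0,\qquad g_t=\varphi_t(g_{a(t)},g_{b(t)})\quad(1\le t\le G),
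\]
with $a(t),b(t)<t$, such that $g_G=1$ if and only if $w\in\mathcal{L}$. Here $G=M^D$ with $D=O(N/\log N)$, and $\varphi_t$ is the multilinear polynomial of a Boolean function. Number the gates by time step, tape cell and position within the cell. Then $\varphi_t$, $a(t)$ and $b(t)$ are computable from $w$ and $t$ in space $O(\log N)$.

Let $q$ be the least prime above $N^5$, and let $m=D+1$. Identify each $u\le G$ with its vector of digits in base $M$, which is a point of $\mathbb{Z}_q^m$. Let $\Delta_u$ be the Lagrange polynomial of $u$ on the grid $\{0,\ldots,M-1\}^m$, and put $X_t=\sum_{u\le t}g_u\Delta_u$. These polynomials over $\mathbb{Z}_q$ have degree less than $M$ in each variable. They satisfy $X_0=0$, $X_G(G)=g_G$ and
\begin{equation}\label{eq:step}
X_t(z)=X_{t-1}(z)+\varphi_t\big(X_{t-1}(a(t)),X_{t-1}(b(t))\big)\Delta_t(z).
\end{equation}

Divide $[0,G]$ into $M$ equal intervals, its \emph{children}, and repeat $D$ times in all. For an interval $J$ of length greater than $1$ obtained in this way, the \emph{true table} of $(J,z)$ lists $X_t(z)$ at the $M-1$ interior division points $t$ of $J$. Its $i^{th}$ entry belongs to the right endpoint of the $i^{th}$ child.

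{\em Questions.} A session may be blank, or may contain one of four questions, in a fixed format.
\begin{itemize}
\item A \emph{value} question $(t,z)$ asks for $X_t(z)$.
\item A \emph{line} question gives $t$, an index $j$, and all coordinates of a point except the $j^{th}$. It asks for the $M$ coefficients of $X_t$ on that line.
\item A \emph{table} question asks for the true table of $(J,z)$.
\item A \emph{search} gives $z$ and a seed $\omega$, and starts from $J_0=[0,G]$. For $l=0,\ldots,D-1$, the players run the comparison protocol with seed $\omega$, player $I$ being asked to use the true table of $(J_l,z)$. Then $II$ names a child $J_{l+1}$ of $J_l$.
\end{itemize}
A point $z$ has $O(m\log N)=O(N)$ bits, and the comparisons in a search use $O(D\log N)=O(N)$ bits. So each question and its reply fit into a session of $\gamma N$ rounds, for a constant $\gamma$. Numerical replies are read modulo $q$.

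The checker accepts unless the record consists of seven sessions of $\gamma N$ rounds, each blank or correctly posed, and one of the following rules is broken.
\begin{enumerate}
\item[(R1)] A value reply agrees with every line reply and table reply that includes the same pair $(t,z)$.
\item[(R2)] If a search with point $z$ visits $J$, and a table is reported for $(J,z)$, then the messages of $I$ in that comparison are the ones prescribed for the reported table.
\item[(R3)] The value replies satisfy $X_0(z)=0$, $X_G(G)=1$ and (\ref{eq:step}), whenever all the values involved have been asked.
\end{enumerate}
Since $q=N^{O(1)}$, these rules can be checked in logarithmic space.

{\em Proof of} (i). Player $I$ answers truthfully, replying $0$ where nothing is prescribed. Each reply depends only on $w$ and on the symbols received since the last $\#$. All rules hold, because $g_G=1$. The coin affects only replies that are withheld.

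{\em Proof of} (ii). Let $g_G=0$. Fix a mixed strategy of $I$, and suppose that no reply as in (ii) exists. Put $\varepsilon=N^{-4}$. The constants implied below depend only on $\mathcal{L}$.

Player $II$ privately draws independent uniform seeds $z^1,\omega^1,z^2,\omega^2$. For $i=1,2$, \emph{search $i$} occupies session $i$ and uses $(z^i,\omega^i)$. In it $II$ follows the comparison protocol with the true table, and names the child given by its output. Denote the resulting intervals by $J_l^i$, and the last one by $J^i_D=[t^i-1,t^i]$. We write $i'=3-i$.

An \emph{experiment} is a strategy of $II$, without a cover, of the following kind. Session $i\in\{1,2\}$ contains search $i$ or is blank. Each of the last five sessions is blank or contains a value, line or table question, which is a function of the seeds and of the replies in the searches. In every experiment the rules hold with probability at least $1-\varepsilon$. Our estimates will hold for every placement of the questions among the last five sessions.

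{\em Step} 1: {\em a session can be deleted.} Suppose that the replies in some session are not used in forming the other questions. We claim that making this session blank changes the joint law of the seeds and the other replies by $O(\varepsilon)$ in total variation.

Replace its symbols by blanks one at a time, from the last to the first, keeping the $\#$. Two consecutive strategies in this sequence differ in one round, after which both send blanks until the $\#$. Let $II$ cover from that round on. He needs none of the withheld replies, and the coin determines which of the two strategies $I$ faces. With the best guess, his advantage is at least the total variation distance between the two laws of the seeds and the other replies. Each distance is therefore below $N^{-5}$, and there are fewer than $\gamma N$ of them.

Thus we may delete or insert a value, line or table question at a cost $O(\varepsilon)$. The same holds for a search on whose replies no other question depends.

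{\em Step} 2: {\em a false value spreads.} Consider an experiment with search $i$ but not search $i'$. Let $t$ and $y$ be functions of $z^i$, $\omega^i$ and the replies in search $i$. Put $z=z^{i'}$, and ask the values $(t,y)$ and $(t,z)$. Then
\begin{equation}\label{eq:spread}
\Pr\big[\text{the reply to $(t,y)$ is false and the reply to $(t,z)$ is true}\big]=O(N\varepsilon).
\end{equation}

To see this, let $y^j=(z_1,\ldots,z_j,y_{j+1},\ldots,y_m)$. First ask $(t,y^{j-1})$ and $(t,y^j)$, and consider the event that the first reply is false and the second true. Insert the line question through these two points in direction $j$. Under (R1), the event implies that the reported polynomial is wrong but takes the right value at $z_j$. Now delete the two value questions. Nothing that $I$ receives then depends on $z_j$. So this has probability at most $M/q\le\varepsilon$, and the original event has probability $O(\varepsilon)$.

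Next ask $(t,y^0)$ and $(t,y^j)$, and insert $(t,y^{j-1})$. If the reply at $y^0$ is false and that at $y^j$ is true, then the same pattern occurs for one of the pairs $(y^0,y^{j-1})$ and $(y^{j-1},y^j)$. Delete the unused question in each case. Induction on $j$ gives the bound $O(j\varepsilon)$, and $j=m$ gives (\ref{eq:spread}).

{\em Step} 3: {\em the two searches agree.} Fix $l<D$, and let $\mathcal{A}_l$ be the event $J^1_l=J^2_l$. Let $\mathcal{E}^i$ be the experiment with both searches and the table questions $(J^i_l,z^1)$ and $(J^i_l,z^2)$. We use the same two sessions for these questions in $\mathcal{E}^1$ and $\mathcal{E}^2$. In $\mathcal{E}^i$ consider two events:
\begin{enumerate}
\item[(a)] some entry is false in the table reported for $z^i$ and true in the table reported for $z^{i'}$;
\item[(b)] the comparison protocol with seed $\omega^{i'}$ errs when it is applied to the reported table and the true table for $z^{i'}$.
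\end{enumerate}
Neither these events nor the table questions involve the replies in search $i'$. Delete that search. Both tables in (b) are then independent of $\omega^{i'}$, so (b) has probability at most $\varepsilon$ by Lemma~\ref{lem:compare}. For (a), fix an entry and insert the two corresponding value questions. Use (R1), delete the tables, and apply (\ref{eq:spread}) with $y=z^i$. Summing over the entries, we find that (a) and (b) have probability $O(N^2\varepsilon)$ in $\mathcal{E}^i$.

On $\mathcal{A}_l$ the experiments $\mathcal{E}^1$ and $\mathcal{E}^2$ send identical messages. So on $\mathcal{A}_l$ the bounds for $i=1$ and $i=2$ both apply, in either experiment. Together with (R2) they give the following statement.
\begin{quote}
$(*)$ On $\mathcal{A}_l$, outside an event of probability $O(N^2\varepsilon)$, the two reported tables are false in the same positions. Moreover, both searches choose the child indexed by the first such position, or the last child if there is none.
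\end{quote}
Hence $\Pr[\mathcal{A}_l\setminus\mathcal{A}_{l+1}]=O(N^2\varepsilon)$. This probability concerns only the first two sessions, so it does not depend on the later questions. Summing over $l$ shows that $t^1=t^2$, and thus that every $\mathcal{A}_l$ holds, with probability $1-O(1/N)$.

{\em Step} 4: {\em the endpoints.} Run both searches and ask $(t^i-1,z^i)$. We claim that the reply is true with probability $1-O(1/N)$. If $t^i-1=0$, this is required by (R3). Otherwise there is an $l$ for which $t^i-1$ is an interior division point of $J^i_l$ and the left endpoint of $J^i_{l+1}$. For each fixed $l$, insert the two tables of $\mathcal{E}^i$. By $(*)$ and (R1), the probability that this $l$ occurs, that $\mathcal{A}_l$ holds and that the reply is false is $O(N^2\varepsilon)$. Summing over $l$ proves the claim.

Likewise, the reply to $(t^i,z^i)$ is false with probability $1-O(1/N)$. The same argument covers the case $t^i<G$. For the case $t^i=G$ it suffices to consider the experiment that always asks $(G,z^i)$. Delete search $i$, and insert the value question $(G,G)$. By (R3) the reply to it is $1$, which is false. Apply (\ref{eq:spread}) with $i$ and $i'$ interchanged.

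{\em Step} 5: {\em the contradiction.} Run both searches, put $t=t^1$, and ask the five values
\[
(t,z^1),\quad(t-1,z^1),\quad(t-1,a(t)),\quad(t-1,b(t)),\quad(t-1,z^2).
\]
By Step 1 the preceding estimates apply to this experiment, and each of the following statements holds with probability $1-O(1/N)$. The first reply is false, by Step 4. So one of the next three is false, by (R3) and (\ref{eq:step}). So the fifth is false, by three applications of (\ref{eq:spread}) with $i=1$. But $t=t^2$ by Step 3, so the fifth is true, by Step 4 with $i=2$. For large $N$ this is impossible.
\end{proof}

\subsection{Games with private signals over the ordered field $\EE$}
We can now treat the general model.

\begin{theorem}\label{thm:private}
A discounted game with signals and data in $\EE$ has its value in $\EE$. Conversely, for every rational $\beta\in(0,1)$, every element of $\EE$ is the value of a game with signals $\Gamma_\beta$ with rational data.
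\end{theorem}
\begin{proof}
Truncating a game after $T=O(n)$ stages changes its value by at most $2^{-n-2}$. The truncated game has perfect recall, so it has a sequence form \cite{KMS}. That is, its value is $\max_y\min_zy^{\top}Rz$, where $y$ and $z$ range over polytopes in unit cubes of dimension $2^{O(n)}$. These polytopes are given by $2^{O(n)}$ explicit constraints with coefficients $0,\pm1$.

Each entry of $R$ is a sum of $2^{O(n)}$ signed products of $O(n)$ data. Replace the data by approximations with $Cn$ binary places. For a large constant $C$ this changes the sum of the absolute errors of the entries, and hence the value, by at most $2^{-n-2}$. The approximations are found in time $2^{O(n)}$, and the resulting linear program is solved in time $2^{O(n)}$ \cite{Kh}. Rounding its optimum gives a name of the value.

For the converse we may assume that $x\in\EE\cap[0,1)$. Apply Proposition~\ref{prop:inter} to its cut $\mathcal{L}$, and take $K$ so large that the proposition holds for all $N\ge K$. In the announcement game, let the hearing on a word $w$ of length $N=Kn$ be an interrogation, played at the rate of $K$ rounds per stage.

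Precisely, in each stage in which $II$ does not stop, each player privately submits a plan for the next $K$ rounds. A plan gives his moves as functions of what he observes earlier in those rounds, so there are finitely many plans. The control runs the rounds and signals to each player what he would have observed. It pushes the $K$ new entries of the record onto the input stack, as one block. Between stages it needs to remember only the coin and the status of the cover.

If $II$ stops after a cover, he guesses the coin and the game ends. Player $I$ pays the current weight if the guess is right, and receives it otherwise. If $II$ stops without a cover, this is announced, and both players know the record. They then play the trial of the checker, which is an alternating linear time machine by Lemma~\ref{lem:log}.

If $w\in\mathcal{L}$, then Proposition~\ref{prop:inter}(i) and Lemma~\ref{lem:trial}(i) guarantee $I$ an expected payoff of $0$.

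Suppose that $w\notin\mathcal{L}$. A mixed strategy of $I$ in the hearing induces a mixed strategy in the interrogation. The reply of Proposition~\ref{prop:inter}(ii) can be carried out by plans in $7\gamma n$ stages. If a trial follows, its input has $(1+7\gamma)n$ blocks. By Lemma~\ref{lem:trial}(i) and (ii), in either case the expected loss of $I$ is at least
\[
(Kn)^{-5}\,3\Lambda\lambda^{c'n},
\]
where $c'$ does not depend on $K$. Since $Kn\le(2K)^n$, this loss is at least $3\Lambda^{1-n}$ as soon as $2^K\ge(2K)^5\lambda^{-c'}$. Lemmas~\ref{lem:announce} and~\ref{lem:reg} complete the proof.
\end{proof}

\begin{corollary}\label{cor:smallest}
The smallest subfield of $\mathbb{R}$ over which finite discounted zero-sum games with signals have the ordered field property is $\EE$. For games with public signals, and for blind games, it is $\LL$. In each case the field equals the set of values of the rational games of the class, at any one rational discount factor in $(0,1)$.
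\end{corollary}
\begin{proof}
Every subfield contains $\mathbb{Q}$, so a subfield with the property contains the values of all rational games of the class. Apply Proposition~\ref{prop:field} and Theorems~\ref{thm:public} and~\ref{thm:private}.
\end{proof}

\section{Conclusions and examples}

Corollary~\ref{cor:smallest} identifies, for discounted games with signals, the fields that take the place of the algebraic numbers in \cite{AEFM}. In the general model the only restriction on the value of a rational game is the one that comes from truncating the game and solving a linear program. Two examples show how far this is from the case of an observed state.

\medskip
{\bf Example 1:} Consider the series
\[
\log2=\sum_{k\ge1}\frac{2^{-k}}{k},\qquad
\pi=\sum_{k\ge0}16^{-k}\Big(\frac4{8k+1}-\frac2{8k+4}-\frac1{8k+5}-\frac1{8k+6}\Big),
\]
the second of which is from \cite{BBP}. For accuracy $2^{-n}$ it suffices to add $O(n)$ terms, each computed to $n+O(\log n)$ binary places. The digits of a term come from long division by an integer of $O(\log n)$ bits, and the addition has carries of $O(\log n)$ bits. Both numbers therefore have names computable in space $O(\log n)$. By Theorem~\ref{thm:pomdp}, there is a finite POMDP with rational data and $\beta=1/2$ whose value is exactly $\pi$, and another whose value is exactly $\log2$. So the ordered field property over $\mathbb{F}$ fails even with one player.

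\medskip
{\bf Example 2:} Fix $c>0$. By diagonalization there is a set $Z$ of positive integers such that $n\in Z$ can be decided in time $2^{O(n)}$, but not in time $O(2^{3cn})$. The number $x=\sum_{n\in Z}4^{-n}$ lies in $\EE$. An approximation of $x$ to within $4^{-n-2}$ determines whether $n\in Z$. By Theorem~\ref{thm:private}, there is thus a single rational game with $\beta=1/2$ whose value cannot be approximated to within $2^{-n}$ in time $O(2^{cn})$. In particular, games with signals do not have the ordered field property over the real closed field of polynomial time numbers \cite{KF}.

\medskip
Several questions remain. We have $\mathbb{F}\subsetneq\LL\subseteq\EE$, and a proof that the last inclusion is strict would show that $\ALIN\ne\ETIME$. The values of rational POMDPs lie in $\LL$ and include the numbers of Theorem~\ref{thm:pomdp}, but we have not characterized them. The size of our games depends on the number to be realized, and we prove no analogue of Corollary~\ref{cor:strat} for private signals. Finally, we have not treated limiting average payoffs. There the question changes in nature, since even with public signals the discounted values need not converge as $\beta\to1$ \cite{Zil}.

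\end{document}
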